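# Watermarking Language Models for Many Adaptive Users: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Hoover, and Schoenbach showed how to turn an undetectable, sound, adaptively robust zero-bit watermark into one that traces edited text to colluding users. We give a short proof of their theorem, with the same construction, hypotheses, and number of blocks. The original proof passes through three hybrid games, rewrites the extraction algorithm twice, and bounds erasures by Poisson approximation and Hoeffding's inequality. Ours is a union bound over three events in the real experiment. It leaves the extraction algorithm alone, and its only tail bound is Markov's inequality, applied to the number of tuples of missed coordinates.

## 1 Introduction

A watermark lets the operator of a language model recognize the model's text later. A *zero-bit* watermark reports only whether text is marked. An operator who wants to stop an abusive account also needs to know who requested the text, even if several users queried the model adaptively, pooled the answers, and edited the result.

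Cohen, Hoover, and Schoenbach [CHS25] reduce this second task to the first. Each user receives an $L$-bit fingerprinting codeword, and the operator holds two zero-bit keys for each coordinate. For each block of output, the operator picks a random coordinate and writes the block under the key selected by the user's bit there. Their main theorem [CHS25, Theorem 6.4] says that text approximating $k^*$ blocks can be traced to a colluder, for an explicit $k^*=O(L\lambda)$, where $\lambda$ is the security parameter. The number of blocks the colluders have seen does not matter.

**The proof in brief.** Say that a block *survives* if the colluders' final text approximates it. With overwhelming probability:

1. every key that accepts the text was used to answer a query;
2. every key that wrote a surviving block accepts the text;
3. if $k^*$ blocks survive, they cover almost all coordinates.

By the first statement, each extracted bit belongs to a colluder. By the other two, few bits are missing. These are exactly the conditions under which a fingerprinting code traces. Only the third statement needs a comparison with an ideal experiment. It does not mention the detector, so we never have to define extraction in that experiment.

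### 1.1 Our contributions

We prove the multi-user theorem (Theorem 6.1) and the $L$-bit theorem (Theorem 5.4) of [CHS25] from the definitions. We know of no earlier proof other than theirs, and simplify it in three ways.

1. **No modified extractors.** The proof of [CHS25, Lemma 5.3] first removes some detector calls, then replaces the rest by tests on per-key transcripts, and compares erasure rates between the resulting games while conditioning on the adversary's behavior. We need none of these games or comparisons.
2. **One indistinguishability argument.** Claim 5.1, a routine replacement of one key at a time, yields both the undetectability of the schemes and the uniformity of the surviving coordinates.
3. **No concentration theorems.** One count of tuples (Lemma 2.2) gives both terms in the definition of $k^*$. It replaces the Poisson comparison theorem and Hoeffding's inequality used in [CHS25, Appendix C]. For small erasure rates it also lowers the threshold (Section 5.3).

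### 1.2 Related work

The definitions, constructions, and main theorems below are from [CHS25]. So are the roles of the three hypotheses: soundness excludes wrong bits, robustness recovers bits, and undetectability hides coordinates. Undetectable watermarks are due to Christ, Gunn, and Zamir [CGZ24]. Fingerprinting codes were introduced in [BS98], and [Tar08, BKM10] give short codes without and with erasures. Using two keys per coordinate, with a random coordinate each time, is familiar from traitor tracing [BN08].

Later work proves adaptive robustness for pseudorandom codes and extends them from one bit to many [AAC+24], and constructs unforgeable watermarks [LSS26]. Those results start from codes or steganography, not from an arbitrary zero-bit watermark.

Bounding a tail by counting tuples is a known method. It appears in Schmidt, Siegel, and Srinivasan [SSS95], and our use is closest to Linial and Luria [LL14]; see also [IK10]. Sharper bounds on empty bins are in [KMPS95].

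### 1.3 Outline

Section 2 gives preliminaries and proves the counting lemma. Sections 3 and 4 recall the watermarking definitions. Section 5 proves the $L$-bit theorem, and Section 6 deduces the multi-user theorem. A reader who knows [CHS25] needs only Sections 2.4, 5.1, 5.2, and 6.2.

## 2 Preliminaries

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$, and write $\epsilon$ for the empty string. *Efficient* means probabilistic polynomial time. The length $L$ is polynomially bounded in $\lambda$, and $0\le\delta<1$.

### 2.2 Language models

A language model $\mathsf{Model}$ is an efficient algorithm that maps a prompt $Q$ to a random string of tokens ending in a termination token. As in [CHS25], models are *prefix-specifiable*: from $Q$ and a prefix $T$ one can efficiently form a prompt $Q\|T$ such that $\mathsf{Model}(Q\|T)$ is distributed as the rest of $\mathsf{Model}(Q)$, given that it begins with $T$. A terminated text has only the empty continuation.

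### 2.3 Fingerprinting codes

For nonempty $M\subseteq\{0,1\}^L$, the *feasible ball* $F_\delta(M)$ consists of the words $y\in\{0,1,\bot\}^L$ such that at most $\delta L$ entries are $\bot$, and every other entry $y[i]$ equals $m[i]$ for some $m\in M$. It grows with $M$ and does not contain $\bot^L$.

**Definition 2.1 (Robust fingerprinting code).** A fingerprinting code is a pair of efficient algorithms. $\mathsf{FP.Gen}(1^\lambda,n,c,\delta)$ outputs codewords $X_1,\dots,X_n\in\{0,1\}^L$ and a key $\mathsf{tk}$, and $\mathsf{FP.Trace}(y,\mathsf{tk})$ outputs a subset of $[n]$. The code is *robust* if, for every $C\subseteq[n]$ with $|C|\le c$, an efficient algorithm given $X_C=(X_u)_{u\in C}$ has negligible probability of producing $y\in F_\delta(X_C)$ for which $\mathsf{FP.Trace}(y,\mathsf{tk})$ is empty or not contained in $C$.

### 2.4 Balls and bins

The threshold of [CHS25] is

$$
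k^*(L,\delta)=\min\left\{L(\ln L+\lambda),\;\; L\ln\frac{1}{\delta-\sqrt{(\lambda+\ln 2)/(2L)}}\right\}>0,
$$

where the second term is omitted unless its denominator is positive.

**Lemma 2.2.** *Throw at least $k\ge k^*(L,\delta)$ balls independently and uniformly into $L$ bins. The number $N$ of empty bins satisfies $\Pr[N>\delta L]\le e^{-\lambda/8}$.*

*Proof.* Put $\mu=Le^{-k/L}$. There are at most $L^r$ ordered $r$-tuples of distinct bins, and each is missed by all the balls with probability at most $(1-r/L)^k\le e^{-rk/L}$. Hence

$$
\mathbb E\,[N(N-1)\cdots(N-r+1)]\le\mu^r. \tag{1}
$$

If $k\ge L(\ln L+\lambda)$, take $r=1$ to get $\Pr[N\ge1]\le\mu\le e^{-\lambda}$.

Otherwise $k$ is at least the second term, so $\mu+2a\le\delta L$ for $a=\sqrt{\lambda L/8}$. Take $r=\lceil a\rceil$. When $N>\delta L$, every factor on the left of (1) exceeds $\mu+a$. Markov's inequality gives

$$
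\Pr[N>\delta L]\le\Bigl(\frac{\mu}{\mu+a}\Bigr)^{r}\le e^{-ar/(\mu+a)}\le e^{-a^2/(\delta L)}, \tag{2}
$$

which is at most $e^{-\lambda/8}$. ∎

## 3 Watermarks for language models

### 3.1 Syntax

**Definition 3.1 (Watermarking schemes).** A scheme consists of efficient algorithms: a randomized $\mathsf{KeyGen}(1^\lambda)$ producing a secret key $\mathsf{sk}$, a randomized $\mathsf{Wat}_{\mathsf{sk}}$ producing text, and deterministic algorithms that read text.

- A *zero-bit* scheme has $\mathsf{Wat}_{\mathsf{sk}}(Q)$ and $\mathsf{Detect}_{\mathsf{sk}}(T)\in\{0,1\}$.
- An *$L$-bit* scheme has $\mathsf{Wat}_{\mathsf{sk}}(m,Q)$ for $m\in\{0,1\}^L$, and $\mathsf{Extract}_{\mathsf{sk}}(T)\in\{0,1,\bot\}^L$.
- A *multi-user* scheme has $\mathsf{Wat}_{\mathsf{sk}}(u,Q)$ for $u\in[n]$, $\mathsf{Detect}_{\mathsf{sk}}(T)\in\{0,1\}$, and $\mathsf{Trace}_{\mathsf{sk}}(T)\subseteq[n]$.

### 3.2 Properties of watermarking schemes

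**Definition 3.2 (Soundness, undetectability, consistency).** A scheme is *sound* if, for every fixed text of polynomial length, $\mathsf{Detect}$ returns $0$ (or $\mathsf{Extract}$ returns $\bot^L$) except with negligible probability over $\mathsf{sk}$. It is *undetectable* if no efficient algorithm distinguishes the oracle $\mathsf{Wat}_{\mathsf{sk}}$ from the oracle that ignores $m$ or $u$ and returns $\mathsf{Model}(Q)$. A multi-user scheme is *consistent* if $\mathsf{Trace}$ returns $\emptyset$ whenever $\mathsf{Detect}$ returns $0$.

For robustness, an adversary queries $\mathsf{Wat}_{\mathsf{sk}}$ adaptively, with prompts $Q_j$ and answers $T_j$, and then outputs a text $\hat T$. A *robustness condition* is a deterministic, efficiently computable predicate $R(\lambda,(Q_j)_j,(T_j)_j,\hat T)$.

**Definition 3.3 (Adaptive robustness).** Each property below requires that, for every efficient adversary, the probability that $R$ holds and the stated failure occurs is negligible.

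- *$R$-robust detection.* The failure is $\mathsf{Detect}_{\mathsf{sk}}(\hat T)=0$.
- *$(\delta,R)$-robust extraction.* Fix any $m$, to be used in all queries. The failure is $\mathsf{Extract}_{\mathsf{sk}}(\hat T)\notin F_\delta(\{m\})$.
- *$R$-robust tracing against $c$-collusions.* Fix any $C\subseteq[n]$ with $|C|\le c$. The failure is that all queried users lie in $C$, yet $\mathsf{Trace}_{\mathsf{sk}}(\hat T)$ is empty or not contained in $C$.

## 4 Block-by-block watermarks

A *block-by-block* scheme comes with an efficient deterministic test, independent of the key, for whether a nonempty string is a *block* with respect to a prompt. It also comes with a relation saying when one string *approximates* another.

**Definition 4.1 (Blocks).** Parse a text as $T=\beta_1\cdots\beta_B\,\sigma$, where $\beta_j$ is the shortest prefix of the unparsed text that is a block with respect to $Q\|\beta_1\cdots\beta_{j-1}$. Stop when there is no such prefix. Then $\mathsf{Blocks}(T;Q)=(\beta_1,\dots,\beta_B)$.

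**Definition 4.2 (The condition $R_k$).** A block *survives* if some substring of $\hat T$ approximates it. The condition $R_k$ holds if at least $k$ entries of the lists $\mathsf{Blocks}(T_j;Q_j)$, taken together, survive.

We count repeated blocks separately. Counting them once would leave $R_1$ unchanged and make $R_k$ harder to satisfy, so our theorems cover that reading too.

Since $R_1$ is a robustness condition, survival can be tested efficiently: evaluate $R_1$ on the single prompt $Q\|\beta_1\cdots\beta_{j-1}$ with answer $\beta_j$.

## 5 Zero-bit to $L$-bit watermarks

Throughout this section, $\mathcal W'=(\mathsf{KeyGen}',\mathsf{Wat}',\mathsf{Detect}')$ is a block-by-block zero-bit scheme that is undetectable, sound, and $R_1$-robustly detectable. A key $\kappa$ *accepts* $\hat T$ if $\mathsf{Detect}'_\kappa(\hat T)=1$.

### 5.1 Constructing $L$-bit watermarks

The $L$-bit scheme $\mathcal W$ of [CHS25] is as follows.

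> $\mathsf{KeyGen}(1^\lambda)$: Output independent keys $\kappa_{i,b}\gets\mathsf{KeyGen}'(1^\lambda)$ for $i\in[L]$ and $b\in\{0,1\}$.
>
> $\mathsf{Wat}_{\mathsf{sk}}(m,Q)$: Start with $T=\epsilon$ and repeat the following round.
> 1. Draw $i\in[L]$ uniformly, and draw $T'\gets\mathsf{Wat}'_{\kappa_{i,m[i]}}(Q\|T)$.
> 2. If $\mathsf{Blocks}(T';Q\|T)$ is empty, return $TT'$. Otherwise append its first entry to $T$.
>
> $\mathsf{Extract}_{\mathsf{sk}}(\hat T)$: Return $\hat m$, where $\hat m[i]$ is the least $b$ such that $\kappa_{i,b}$ accepts $\hat T$, or $\bot$ if neither key does.

By Definition 4.1, the blocks of an answer are exactly the strings appended in step 2. So each block has an *index* $i$ and a *key* $\kappa_{i,m[i]}$, those of the round that appended it.

To make $\mathsf{Wat}$ run in strict polynomial time, return $T$ as soon as it is longer than the polynomial bound on the length of $\mathsf{Model}(Q)$. By the next claim, this cutoff is reached with negligible probability.

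The *record* of an adversary's run consists of its view (coins, queries, answers, and output) and the indices of all blocks in the answers. An *ideal record* is produced by answering each query $(m,Q)$ with $\mathsf{Model}(Q)$ and then, after the adversary halts, giving every block an independent uniform index.

**Claim 5.1 ($\mathcal W$ is undetectable, even given the indices).** *For every efficient adversary, the real and ideal records are computationally indistinguishable.*

*Proof.* The real record can be computed efficiently using the $2L$ oracles $\mathsf{Wat}'_{\kappa_{i,b}}$. Replace them by $\mathsf{Model}$ one at a time. A distinguisher for $\mathcal W'$ can pick one of these steps at random and simulate the other oracles itself, so the total advantage is at most $2L\cdot\mathsf{negl}(\lambda)$.

Now the rounds make no use of their indices, which can therefore be drawn at the end. Moreover, the loop returns a text $T$ with parsing $\beta_1\cdots\beta_B\sigma$ exactly when its $j$th draw begins with $\beta_j$ for each $j\le B$ and its next draw is $\sigma$. By prefix-specifiability and the chain rule, this has probability $\Pr[\mathsf{Model}(Q)=T]$. So the record is ideal. ∎

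**Claim 5.2 ($\mathcal W$ is sound).** *On a fixed text of polynomial length, $\mathsf{Extract}$ returns $\bot^L$ except with negligible probability.*

*Proof.* Each of the $2L$ keys accepts with the same negligible probability. ∎

### 5.2 Robustness of $L$-bit watermarks

**Lemma 5.3 (The extracted word is feasible).** *Let $k\ge k^*(L,\delta)$. Suppose an efficient adversary queries $\mathsf{Wat}_{\mathsf{sk}}(\cdot,\cdot)$ and outputs $\hat T$. Let $M$ be the set of messages it queried, and let $\hat m=\mathsf{Extract}_{\mathsf{sk}}(\hat T)$. Except with negligible probability,*

$$
R_1\ \Longrightarrow\ \hat m\ne\bot^L
\qquad\text{and}\qquad
R_k\ \Longrightarrow\ \hat m\in F_\delta(M).
$$

*Proof.* Let $S\subseteq[L]$ be the set of indices of surviving blocks. We show that each of three statements about the real experiment fails with negligible probability.

**(a) Every key that accepts $\hat T$ was called in some round.** Fix $(i,b)$ and run the experiment without $\kappa_{i,b}$, stopping with output $\epsilon$ if that key is needed. The output has polynomial length and is independent of $\kappa_{i,b}$, so by soundness the key accepts it with negligible probability. This output equals the real $\hat T$ whenever the key is never called. Sum over the $2L$ keys.

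**(b) The key of every surviving block accepts $\hat T$.** A block with key $\kappa$ is the first block of an answer of $\mathsf{Wat}'_\kappa$, with respect to the prompt of that call. If it survives, then $R_1$ holds for $\hat T$ and the calls made to $\kappa$, so a rejection is a robustness failure for $\mathcal W'$. An adversary against $\mathcal W'$ can run the whole experiment, placing its oracle at a random pair $(i,b)$ and sampling the other keys itself. Hence (b) fails with probability at most $2L\cdot\mathsf{negl}(\lambda)$.

**(c) If $R_k$ holds, then $S$ omits at most $\delta L$ indices.** This is an efficiently testable property of the record. In an ideal record, the view determines which blocks survive, and their indices are drawn afterwards. By Lemma 2.2, (c) fails there with probability at most $e^{-\lambda/8}$. Claim 5.1 transfers this bound to the real record, up to a negligible term.

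Suppose all three statements hold. If $\hat m[i]=b\ne\bot$, then $\kappa_{i,b}$ accepts. By (a) it was called, so $b=m[i]$ for some $m\in M$. By (b), $\hat m[i]\neq\bot$ for every $i\in S$. Under $R_1$ the set $S$ is nonempty, so $\hat m\ne\bot^L$. Under $R_k$ the set $M$ is nonempty, and (c) leaves at most $\delta L$ entries equal to $\bot$. Thus $\hat m\in F_\delta(M)$. ∎

**Theorem 5.4 ($\mathcal W$ is robust; [CHS25, Theorem 5.4]).** *The $L$-bit scheme $\mathcal W$ is undetectable, sound, and $(\delta,R_k)$-robustly extractable for every $k\ge k^*(L,\delta)$.*

*Proof.* Use Claim 5.1 with the indices discarded, Claim 5.2, and Lemma 5.3 with a single message. ∎

### 5.3 How good is the counting bound?

The two remarks here are not needed for the main theorems.

**Fewer blocks suffice for small $\delta$.** The value of $k$ enters the proof only through the bound on empty bins, and (2) holds for every $a>0$ with $\mu+2a\le\delta L$. Taking $k=L\ln(2/\delta)$ and $a=\delta L/4$ gives $\Pr[N>\delta L]\le e^{-\delta L/16}$. So Theorems 5.4 and 6.1 also hold for $k\ge L\ln(2/\delta)$ whenever $\delta\ge16\lambda/L$. In comparison, $k^*=L(\ln L+\lambda)$ for all $\delta\le\sqrt{\lambda/(2L)}$.

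**The constant in the exponent.** The theorems ask only for negligible error, but the balls-and-bins lemma of [CHS25] has $e^{-\lambda}$ where ours has $e^{-\lambda/8}$. The standard moment generating function argument recovers that constant from the same count. Only the second case needs attention. With $p=e^{-k/L}$, counting unordered tuples gives $\mathbb E\binom Nr\le\binom Lr p^r$. Hence, for $t\ge0$,

$$
\mathbb E\,e^{tN}=\sum_r(e^t-1)^r\,\mathbb E\binom Nr\le(1-p+pe^t)^L\le e^{L(pt+t^2/8)}.
$$

The last step holds because $\ln(1-p+pe^t)$ has value $0$ and slope $p$ at $t=0$, and second derivative at most $1/4$. Markov's inequality at $t=4(\delta-p)$ gives $\Pr[N>\delta L]\le e^{-2L(\delta-p)^2}\le e^{-\lambda}/2$.

## 6 Building multi-user watermarks

### 6.1 Constructing multi-user watermarks

The multi-user scheme $\mathcal W_{\mathsf{FP}}$ of [CHS25] combines $\mathcal W$ with a fingerprinting code of length $L$.

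> **Key generation.** Sample $(X,\mathsf{tk})\gets\mathsf{FP.Gen}(1^\lambda,n,c,\delta)$ and, independently, a key $\mathsf{sk}$ for $\mathcal W$.
>
> **Watermarking.** Answer $(u,Q)$ with $\mathsf{Wat}_{\mathsf{sk}}(X_u,Q)$.
>
> **Detection and tracing.** Compute $\hat m=\mathsf{Extract}_{\mathsf{sk}}(\hat T)$. If $\hat m=\bot^L$, then $\mathsf{Detect}$ returns $0$ and $\mathsf{Trace}$ returns $\emptyset$. Otherwise they return $1$ and $\mathsf{FP.Trace}(\hat m,\mathsf{tk})$.

### 6.2 Robustness against collusions

**Theorem 6.1 ($\mathcal W_{\mathsf{FP}}$ is robust; [CHS25, Theorem 6.4]).** *Let $n,c>1$ be integers and $0\le\delta<1$. Build $\mathcal W_{\mathsf{FP}}$ from a robust fingerprinting code of length $L$ with parameters $(\lambda,n,c,\delta)$, and a block-by-block zero-bit scheme that is undetectable, sound, and $R_1$-robustly detectable. Then $\mathcal W_{\mathsf{FP}}$ is consistent, sound, undetectable, and $R_k$-robustly traceable against $c$-collusions for every $k\ge k^*(L,\delta)$. It is also $R_1$-robustly detectable.*

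*Proof.* Consistency holds by construction, and soundness is Claim 5.2. Any efficient adversary $\mathcal A$ against $\mathcal W_{\mathsf{FP}}$ becomes one against $\mathcal W$ by sampling the code and forwarding each query $(u,Q)$ as $(X_u,Q)$. So Claim 5.1 and Lemma 5.3 apply to its run. This gives undetectability and $R_1$-robust detection.

For tracing, fix $C$ with $|C|\le c$. Let $\mathtt{FAIL}$ be the event that all queried users lie in $C$, that $R_k$ holds, and that the accused set is empty or not contained in $C$. Define an adversary $\mathcal B$ against the code. Given $X_C$, it samples $\mathsf{sk}$, runs $\mathcal A$, and outputs $\hat m=\mathsf{Extract}_{\mathsf{sk}}(\hat T)$. It gives up if $\mathcal A$ queries a user outside $C$, and until then its simulation is exact.

On $\mathtt{FAIL}$, the algorithm $\mathcal B$ does not give up, and every queried message is a codeword in $X_C$. Outside the negligible event of Lemma 5.3, we then have $\hat m\in F_\delta(X_C)$. In particular $\hat m\neq\bot^L$, so the accused set is $\mathsf{FP.Trace}(\hat m,\mathsf{tk})$, and $\mathcal B$ has broken the code. Therefore

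$$
\Pr[\mathtt{FAIL}]\le\Pr[\mathcal B\text{ breaks the code}]+\mathsf{negl}(\lambda),
$$

which is negligible by Definition 2.1. ∎
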